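\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator{\rank}{rank}

\title{A short convergence proof of the shift-splitting method\\ for asymmetric saddle point problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wu and Salkuyeh showed that the shift-splitting iteration converges for every positive shift on an asymmetric saddle point problem with a symmetric positive definite (1,1) block and full-rank off-diagonal blocks, provided that the eigenvectors satisfy a certain inequality. We give a short, self-contained proof of this theorem under the same assumptions. The proof takes the real and imaginary parts of one scalar identity that does not contain the shift, and it uses no criterion for the roots of a polynomial. It also shows that the matrices to be inverted are nonsingular, which does not follow from the definiteness and rank assumptions alone.

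\medskip
\noindent\textbf{Keywords:} asymmetric saddle point problems; shift-splitting; positive stability; convergence.

\noindent\textbf{AMS classification:} 65F10.
\end{abstract}

\section{Introduction}

The shift-splitting (SS) iteration was introduced by Bai, Yin and Su \cite{BYS} for non-Hermitian positive definite linear systems. Cao, Du and Niu \cite{CDN} carried it over to classical saddle point problems and proved that it converges for every positive shift. Chen and Ma \cite{CM} then allowed two shifts, and Salkuyeh, Masoudi and Hezari treated a symmetric positive semidefinite (2,2) block \cite{SMH1} and a nonsymmetric positive definite (1,1) block \cite{SMH2}. In these saddle point problems, each off-diagonal block is the negative transpose of the other.

Wu and Salkuyeh \cite{WS} dropped this relation and studied the asymmetric problem
\begin{equation}\label{eq:sys}
\cA\mathbf{x}=\begin{bmatrix}A&B^T\\-C&0\end{bmatrix}
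\begin{bmatrix}x\\y\end{bmatrix}=\mathbf{f},
\end{equation}
where $A\in\mathbb{R}^{n\times n}$ is symmetric positive definite (SPD) and $B,C\in\mathbb{R}^{m\times n}$ have rank $m\le n$. Their main result \cite[Theorem 1]{WS} is that the SS iteration converges for every shift $\alpha>0$ if the eigenvectors satisfy condition \eqref{eq:cond} below. Their proof is the only earlier one known to us. After six lemmas, it derives a quadratic equation, with coefficients depending on $\alpha$, for each eigenvalue of the iteration matrix. It then separates real from complex coefficients and applies a different unit-disc root criterion in each case. The complex case requires a long calculation.

The aim of this paper is to prove the same theorem without these steps. We work with an eigenvalue $\mu$ of $\cA$ itself. If $[x;y]$ is an eigenvector for $\mu$ with $\|x\|_2=1$, then
\[
x^*B^TCx=\mu\,(x^*Ax-\mu),
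\]
and the real and imaginary parts of this identity show at once that $\Re(\mu)\le0$ is incompatible with \eqref{eq:cond}.

The ingredients have precedents. Passing from the right half-plane to the unit disc by a Cayley transform is classical. For shift-splitting it appears in \cite{SMH1,SMH2}, and Ahmad and Khatun \cite{AK} deduce convergence for double saddle point problems from positive stability. These are the closest arguments to ours, but they obtain $\Re(\mu)>0$ from the transpose relation between the off-diagonal blocks, which \eqref{eq:sys} lacks. For $C=B$, reducing the eigenvalue problem to a scalar quadratic is a standard device; see Benzi and Simoncini \cite{BS}. Finally, \eqref{eq:cond} can be recognized as the degree-two case of the Hurwitz criterion for complex polynomials, for which see Frank \cite{Frank}. Our contribution is the short direct argument, which invokes no result from any of these papers.

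As for notation, $\rho(G)$ is the spectral radius of $G$, $x^*$ is the conjugate transpose of $x$, and $[x;y]$ is the column vector with blocks $x$ and $y$. We write $\Re(z)$ and $\Im(z)$ for the real and imaginary parts of $z$.

Section \ref{sec:ss} recalls the method and proves the theorem, followed by the special case $C=kB$ with $k>0$. Section \ref{sec:ex} gives small examples on the role of the assumptions, and Section \ref{sec:con} concludes.

\section{The shift-splitting method}\label{sec:ss}

\noindent\textbf{The SS iteration method.} \emph{Given $\alpha>0$ and $\mathbf{x}^{(0)}\in\mathbb{R}^{n+m}$, solve}
\begin{equation}\label{eq:it}
(\alpha I+\cA)\,\mathbf{x}^{(k+1)}=(\alpha I-\cA)\,\mathbf{x}^{(k)}+2\mathbf{f},\qquad k=0,1,2,\ldots.
\end{equation}

Whenever $\alpha I+\cA$ is nonsingular, the iteration matrix is
\[
M_\alpha=(\alpha I+\cA)^{-1}(\alpha I-\cA)=2\alpha(\alpha I+\cA)^{-1}-I .
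\]
The last expression shows that $M_\alpha$ and $\cA$ have the same eigenvectors, and that the eigenvalues of $M_\alpha$ are the numbers
\begin{equation}\label{eq:cayley}
\lambda=\frac{\alpha-\mu}{\alpha+\mu},\qquad \mu\ \text{an eigenvalue of }\cA .
\end{equation}
Hence the set
\[
\cS=\{x\in\mathbb{C}^n:\ \|x\|_2=1\text{ and }[x;y]\text{ is an eigenvector of }\cA\text{ for some }y\in\mathbb{C}^m\}
\]
is exactly the set that is defined in \cite{WS} through the eigenvectors of $M_\alpha$. For $x\in\cS$, put
\[
a(x)=x^*Ax>0,\qquad s(x)=\Re(x^*B^TCx),\qquad t(x)=\Im(x^*B^TCx).
\]

\begin{theorem}[{Wu and Salkuyeh \cite[Theorem 1]{WS}}]\label{thm:main}
Let $A$ be SPD and $\rank(B)=\rank(C)=m$. Suppose that every $x\in\cS$ satisfies
\begin{equation}\label{eq:cond}
s(x)>0\qquad\text{and}\qquad |t(x)|<a(x)\sqrt{s(x)} .
\end{equation}
Then, for every $\alpha>0$, the matrices $\cA$ and $\alpha I+\cA$ are nonsingular and $\rho(M_\alpha)<1$. Consequently, the iteration \eqref{eq:it} converges to the unique solution of \eqref{eq:sys} from every initial vector.
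\end{theorem}

\begin{proof}
Let $\mu=\xi+i\eta$, with $\xi,\eta$ real, be an eigenvalue of $\cA$ with eigenvector $[x;y]$, so that
\begin{equation}\label{eq:eig}
B^Ty=\mu x-Ax,\qquad Cx=-\mu y .
\end{equation}
Since $B^T$ is injective, $x=0$ would force $y=0$. We may therefore scale the eigenvector so that $x\in\cS$. Write $a,s,t$ for $a(x),s(x),t(x)$. By \eqref{eq:eig},
\[
s+it=x^*B^TCx=-\mu\,x^*B^Ty=\mu(a-\mu),
\]
that is,
\begin{equation}\label{eq:st}
s=\eta^2+\xi(a-\xi),\qquad t=\eta\,(a-2\xi).
\end{equation}
If $\xi\le0$, then \eqref{eq:st} gives $s\le\eta^2$ and $|t|\ge a|\eta|\ge a\sqrt{s}$, contrary to \eqref{eq:cond}.

Thus every eigenvalue $\mu$ of $\cA$ has positive real part. In particular, $\cA$ and $\alpha I+\cA$ are nonsingular. Moreover, $\mu$ is closer to $\alpha$ than to $-\alpha$, so $\rho(M_\alpha)<1$ by \eqref{eq:cayley}. The error after $k$ steps of \eqref{eq:it} is $M_\alpha^k$ times the initial error, and so it tends to zero.
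\end{proof}

The same argument covers proportional off-diagonal blocks, where $s(x)$ may vanish. This case is \cite[Theorem 2]{WS}, and for $C=B$ it is due to Cao, Du and Niu \cite{CDN}.

\begin{theorem}\label{thm:prop}
Let $A$ be SPD, $\rank(B)=m$ and $C=kB$ with $k>0$. Then the conclusions of Theorem \ref{thm:main} hold.
\end{theorem}

\begin{proof}
Take $\mu$ and $[x;y]$ as above, with $x\in\cS$. It suffices to show that $\Re(\mu)>0$. If $Bx=0$, the first equation of \eqref{eq:eig} gives $\mu=a+(Bx)^*y=a>0$. Otherwise $s=k\|Bx\|_2^2>0$ and $t=0$. Then \eqref{eq:cond} holds for this $x$, and \eqref{eq:st} excludes $\Re(\mu)\le0$ as before.
\end{proof}

\begin{remark}
The case $Bx=0$ in the last proof does not involve $C$. Hence Theorem \ref{thm:main} remains true if \eqref{eq:cond} is required only for those $x\in\cS$ with $Bx\ne0$.
\end{remark}

\begin{remark}\label{rem:strip}
The equations \eqref{eq:st} also give the exact meaning of \eqref{eq:cond}. They yield
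\[
a^2s-t^2=\xi\,(a-\xi)\,(a^2+4\eta^2).
\]
Since \eqref{eq:cond} is equivalent to $a^2s-t^2>0$, it holds for a given eigenpair if and only if $0<\Re(\mu)<a(x)$. Convergence uses only the left inequality.
\end{remark}

\section{Numerical examples}\label{sec:ex}

The following examples can be checked by hand. They play no part in the proofs.

\begin{example}
It is stated in \cite[Lemma 4 and the sentence after it]{WS} that $\cA$ and $\alpha I+\cA$ are nonsingular as soon as $A$ is SPD and $B,C$ have full rank. This is not true in general. For $A=I_2$, $B=[1\ \ 0]$ and $C=[0\ \ 1]$, the vector $[1;0;-1]$ lies in the null space of $\cA$. For $n=m=1$, $A=B=1$ and $C=-2$, the matrix
\[
I+\cA=\begin{bmatrix}2&1\\2&1\end{bmatrix}
\]
is singular. Both problems violate \eqref{eq:cond}. The theorem of \cite{WS} is unaffected, since the proof in Section \ref{sec:ss} derives nonsingularity from \eqref{eq:cond}.
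\end{example}

\begin{example}
As Remark \ref{rem:strip} suggests, \eqref{eq:cond} is not necessary for convergence, even when it is restricted to vectors with $Bx\neq0$. Let
\[
A=\begin{bmatrix}3&0\\0&4\end{bmatrix},\qquad B=[1\ \ 1],\qquad C=[8\ \ {-9}].
\]
Then $\det(\mu I-\cA)=(\mu-1)^2(\mu-5)$, so \eqref{eq:cayley} gives $\rho(M_\alpha)<1$ for every $\alpha>0$. However, $[1;2;2]$ is an eigenvector for $\mu=5$, and $x=[1;2]/\sqrt5\in\cS$ has $Bx\ne0$ and $s(x)=-6$.
\end{example}

\section{Conclusion}\label{sec:con}

We have reproved the convergence theorem of Wu and Salkuyeh under its original assumptions: an SPD (1,1) block, full-rank off-diagonal blocks and the eigenvector condition \eqref{eq:cond}. Working with the eigenvalues of $\cA$ reduces the proof to the two equations \eqref{eq:st} and a comparison of signs. The preliminary lemmas, the root criteria and the distinction between real and complex coefficients are no longer needed, and the nonsingularity of $\cA$ and $\alpha I+\cA$ follows from the same argument.

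\end{document}
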